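# On determining rank-one auto-correlation matrix polynomials from few combinations of their entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with $K\ge3$ channels has a $K\times K$ auto-correlation matrix polynomial of rank one. We ask how many fixed linear combinations of the entries determine this matrix, for signals of every length. If all signals are allowed, $4K-O(\log K)$ are needed. We show that the power spectra of $3K-3$ generic mixtures of the channels suffice for every signal with at least three linearly independent channels, and that no choice of $3K-4$ mixtures does. Assuming more independent channels does not lower this number for generic mixtures, but it can for general Hermitian combinations. When $P\ge 2K+4\sqrt K$ and $3\le r\le K$, almost every choice of $P$ Hermitian combinations works for all signals with at least $r$ independent channels if and only if $r(P-2K)>P-8$. In particular, the least number of Hermitian combinations for signals whose channels are all independent is $2K+O(\sqrt K)$.

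**Keywords:** matrix polynomial, auto-correlation, phase retrieval, minimal bases, rational curves

## 1. Introduction

Let $X(z)=[X_1(z),\dots,X_K(z)]^\top$, with $K\ge3$, be a vector of complex polynomials of degree at most $N-1$. We call $X$ a *signal* of length $N$, and the $X_k$ its *channels*. Its auto-correlation matrix polynomial is
$$\boldsymbol\Gamma(z)=X(z)\widetilde X(z)^\top,\qquad \widetilde X(z)=z^{N-1}\overline{X(1/\bar z)}.$$
Usevich, Flamant, Clausel and Brie [17] found all signals with a given $\boldsymbol\Gamma$. In particular, $\boldsymbol\Gamma$ fixes a nonzero $X$ up to a global phase exactly when all common roots of the channels, counting roots at infinity, lie on the unit circle.

Their data consist of all $K^2$ entries of $\boldsymbol\Gamma$. Suppose instead that we know only the $P$ scalar polynomials
$$\operatorname{tr}\big(A_p\boldsymbol\Gamma(z)\big),\qquad p=1,\dots,P,\tag{1}$$
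where the $A_p$ are constant Hermitian matrices. When $A_p=b_pb_p^*$, the polynomial (1) is the auto-correlation, or equivalently the power spectrum, of the mixture $b_p^*X$. Following [8], we then call $b_p$ a *polarizer*.

The tuple $(A_p)$ *determines* $X$ if every signal of the same length with the same data (1) has the same $\boldsymbol\Gamma$. The results of [17] then describe the remaining ambiguity.

Applying (1) at each point of the unit circle shows that a tuple determines all signals if and only if it does phase retrieval in $\mathbb C^K$. For this, $4K-4$ generic measurements suffice [4, 20], and $4K-O(\log K)$ are necessary [10, 20]. The lower bound, however, comes from signals of length one, whose channels are all proportional. Define the *rank* of $X$ as the dimension of the linear span of its channels. We consider two questions:

- how many polarizers determine every signal of rank at least $r$, whatever its length?
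- can general Hermitian matrices do better?

A tuple of polarizers is *generic* if the real and imaginary parts of the entries of the $b_p$ are algebraically independent over $\mathbb Q$. A Hermitian tuple is *generic* if its $PK^2$ real parameters are algebraically independent. Almost every tuple of each kind is generic. A signal is *coprime* if its channels have no common root, finite or infinite.

**Theorem 1.** *Let $K\ge3$.*

1. *If $P\ge3K-3$, every generic tuple of polarizers and every generic Hermitian tuple determines all signals of rank at least $3$.*
2. *If $3\le r\le K$ and $P\le3K-r-1$, every tuple of $P$ polarizers fails to determine some coprime signal of rank $r$.*
3. *If $P\le3K-4$, every generic tuple of polarizers fails to determine some coprime signal of rank $K$.*

Thus $3K-3$ is the exact minimal number of polarizers for $r=3$, and it is the generic threshold for every $3\le r\le K$. For Hermitian tuples the threshold depends on $r$.

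**Theorem 2.** *Let $3\le r\le K$ and $P\ge2K+4\sqrt K$.*

1. *If $r(P-2K)>P-8$, every generic Hermitian tuple determines all signals of rank at least $r$.*
2. *Otherwise, there is a nonempty open set of Hermitian tuples each of which fails to determine some coprime signal of rank $r$ and length $r$.*

**Corollary 3.** *For $K\ge3$, the least $P$ for which some Hermitian tuple determines all signals of rank $K$ satisfies*
$$2K-1\le P\le\lceil 2K+4\sqrt K\rceil .$$

For example, take $K=100$. Determining all signals requires at least $390$ measurements [20]. For rank at least $3$, exactly $297$ polarizers are needed, and for rank at least $4$ one still needs at least $296$. Generic Hermitian tuples with $265$, $249$ and $240$ members handle ranks at least $4$, $5$ and $6$, respectively. These tuples can be chosen positive definite.

*Related work.* For two channels, recovery from auto- and cross-correlations was studied in [12, 15]. Recovery from polarizers was studied in [8], assuming that the matrices $b_pb_p^*$ span all Hermitian matrices. To our knowledge, the best previous bound applicable to the questions above is the one inherited from phase retrieval in $\mathbb C^K$. That bound is $4K-4$, with small improvements in special dimensions; see [11, 18] for $K=4$. The number $4K-4$ suffices for generic measurements of any prescribed ranks [20], whereas Theorems 1 and 2 separate rank-one measurements from general ones. Our proof of Theorem 1(2) adapts Finkelstein's argument [7] for the lower bound $3K-2$ in phase retrieval.

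An ambiguity of rank at least three gives a rational curve on a linear section of the variety of matrices of rank at most two. Excluding such curves by varying the defining equations is the method of Clemens, Ein and Voisin [3, 6, 19]. Theorem 1(1) is an instance of that method, with an extra step because polarizers define tangent hyperplanes. For hypersurfaces of degree at least $3n/2$ in $\mathbb P^n$, rational curves were classified by Coskun and Riedl [5], following [16]. See [2, 14] for complete intersections and homogeneous varieties. Our linear sections have canonical class $(P-2K)H$, where $H$ is the hyperplane class, so Theorem 2 comes within $4\sqrt K$ of the Calabi–Yau value $P=2K$. The main new ingredient is the descent on degrees in Section 4.1.

*Caveat.* The positive results concern every signal in the stated class, and one tuple works for all lengths. They are uniqueness results only. We do not address stability or algorithms.

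*Organization of the paper.* Section 2 collects the algebraic tools. Section 3 proves Theorem 1(1), and Section 4 proves Theorem 2(1). Section 5 constructs the ambiguities needed for the other statements.

## 2. Background: binary forms, minimal bases and derivations

### 2.1. Passing to the real line

Let $R_n$ and $C_n$ be the spaces of real and complex forms of degree $n$ in $(t_0,t_1)$. They are zero for $n<0$, and have dimension $n+1$ for $n\ge-1$. A *point* is an element of $\mathbb C^2\setminus\{0\}$. A bar conjugates the coefficients of a form, and $M^*=\overline M^{\top}$. We sometimes set $t_0=1$ and $t_1=t$.

Associate with a signal the vector
$$x=(t_1+it_0)^{N-1}X(z)\in C_{N-1}^K,\qquad z=\frac{t_1-it_0}{t_1+it_0}.$$
This is a linear bijection that preserves rank and coprimeness, and $xx^*=(t_1+it_0)^{2N-2}\boldsymbol\Gamma(z)$. We therefore work with $x$ and $xx^*$. A matrix $M$ is *annihilated* if $\operatorname{tr}(A_pM)=0$ for all $p$. Thus $x$ is undetermined exactly when some nonzero $xx^*-yy^*$ is annihilated.

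**Lemma 4.** *A generic tuple of either kind with $P\ge2K-1$ annihilates no complex matrix of rank one.*

*Proof.* Any $K$ generic polarizers form a basis. If $(b_p^*x)(y^*b_p)=0$ for all $p$, then $K$ of them are orthogonal to $x$ or $K$ of them are orthogonal to $y$. Hence $x=0$ or $y=0$.

The tuples of complex matrices that annihilate a rank-one matrix form a Zariski closed set defined over $\mathbb Q$. We have just seen that this set is proper. The entries of a generic Hermitian tuple are algebraically independent, so the tuple lies outside it. ∎

### 2.2. Minimal bases

A *minimal basis* is a list of homogeneous vectors of forms that are linearly independent at every point. We use the following facts of Forney [9], stated in homogeneous form. Let $F\subset\mathbb C(t_0,t_1)^K$ be a subspace spanned by homogeneous vectors.

- The space $F$ has a minimal basis.
- Every homogeneous polynomial vector in $F$ is a unique combination of this basis, and the coefficients are forms of the appropriate degrees.
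- Minimal bases of $F$ and of its annihilator $\{c:c^\top F=0\}$ have the same sum of degrees.

### 2.3. Derivations

For $m\ge1$, let $\mathcal D_m$ be the real vector space of derivations of the ring $\mathbb R[t_0,t_1]$ that raise degrees by $m-1$. These are additive maps satisfying the Leibniz rule, and they need not vanish on $\mathbb R$. We extend them to complex forms by $\delta(i)=0$, so that they commute with conjugation.

**Lemma 5.** *If $a_1,\dots,a_n\in\mathbb R$ are algebraically independent and $g_1,\dots,g_n\in R_{m-1}$, then some $\delta\in\mathcal D_m$ satisfies $\delta a_j=g_j$ for all $j$.*

*Proof.* In characteristic zero, a derivation of a field extends to every larger field [13, Ch. VIII, §5]. Extend $\partial/\partial a_j$ from $\mathbb Q(a_1,\dots,a_n)$ to a derivation $\partial_j$ of $\mathbb R$, and let it act on the coefficients of forms. Take $\delta=\sum_j g_j\partial_j$. ∎

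## 3. Uniqueness from $3K-3$ measurements

### 3.1. Key lemma: a normal form for ambiguities

**Definition 6.** A *null curve* of a tuple is an annihilated matrix
$$\Delta=i(vu^*-uv^*),$$
where $u\in C_\alpha^K$ and $v\in C_\beta^K$ form a minimal basis and $\alpha\ge\beta$. Its *degree* is $d=\alpha+\beta$. Its *span* $\rho$ is the dimension of the smallest subspace of $\mathbb C^K$ containing the columns of all values of $\Delta$.

This subspace is spanned by the coefficient vectors of $u$ and $v$, so $\rho\le d+2$. For Hermitian $A$ we have $\operatorname{tr}(A\Delta)=2\operatorname{Im}(v^*Au)$.

**Lemma 7.**

1. *For any tuple, a null curve of degree $d$ and span $\rho$ gives an undetermined coprime signal of rank $\rho$ and length $d+2$.*
2. *Let the tuple be generic, of either kind, with $P\ge2K-1$. Let $M$ be an annihilated Hermitian matrix of forms of equal degree. If $M$ has rank at most two and is indefinite at some real point, then $M=h\Delta$ for a real form $h$ and a null curve $\Delta$.*
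3. *For such a tuple, an undetermined signal of rank $r$ gives a null curve with $\rho\ge r$.*

*Proof.* (1) Put
$$x=t_0^{\beta+1}u+it_1^{\alpha+1}v,\qquad y=t_0^{\beta+1}u-it_1^{\alpha+1}v .$$
Then $xx^*-yy^*=2t_0^{\beta+1}t_1^{\alpha+1}\Delta$, and $x$ vanishes at no point. The two summands of $x$ involve disjoint sets of monomials, so $x$ has rank $\rho$.

(2) The set of entries of $M$ is stable under conjugation, so their greatest common divisor $h$ can be taken real. Let $\Delta=M/h$ have degree $d$. It vanishes at no point, so it has rank two at every point by Lemma 4.

Let $U=[U_1\ U_2]$ be a minimal basis of its column space, with degrees $\alpha\ge\beta$. Expanding first the columns and then the rows gives $\Delta=UHU^*$. Here $H$ is Hermitian, and $H_{jk}$ is a form of degree $d-\deg U_j-\deg U_k$. The form $\det H$ has no zero, so it is constant, and $d=\alpha+\beta$.

If $\alpha=\beta$, then $H$ is constant and indefinite, and a constant congruence gives the required expression. If $\alpha>\beta$, then $H_{11}=0$ and $H_{12}$ is a nonzero constant. In this case take $v=U_2$ and $u=i(H_{12}U_1+\tfrac12H_{22}U_2)$.

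(3) Let $M=xx^*-yy^*\ne0$ be annihilated. By Lemma 4, $x$ and $y$ are independent at a general real point. Hence $M$ is indefinite there, and its column space is spanned by $x$ and $y$. By (2), $x$ is a combination of $u$ and $v$, so its rank is at most $\rho$. ∎

**Example 8.** Let $K=3$ and let five polarizers read $x_1,\ x_2,\ x_3,\ x_1+x_3,\ x_2+x_3$. Then $u=(t_0,t_1,0)^\top$ and $v=(0,0,1)^\top$ define a null curve of span $3$. The coprime signals $(t_0^2,\,t_0t_1,\,\pm it_1^2)^\top$ have the same five power spectra and different auto-correlation matrices.

### 3.2. Dimension counts for a null curve

Fix a null curve with $\rho\ge3$, so that $d\ge1$. Let $c_1,\dots,c_{K-2}$ be a minimal basis of the annihilator of $u$ and $v$. Its degrees $n_j$ have sum $d$. For $m\ge1$ put
$$\Phi_m=\{(c^\top u,c^\top v):c\in C_{m-1}^K\}.$$
The kernel of $c\mapsto(c^\top u,c^\top v)$ is $\bigoplus_j C_{m-1-n_j}c_j$. Therefore
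$$\phi(m):=\dim_{\mathbb C}\Phi_m=2m+\sum_j\min(m,n_j).\tag{2}$$
In particular $\phi(1)=\rho$ and $\phi(d)=3d$, so
$$\Phi_d=C_{\alpha+d-1}\times C_{\beta+d-1}.\tag{3}$$

Next consider the space of variations of $(u,v)$,
$$V_m=C_{\alpha+m-1}^K\times C_{\beta+m-1}^K,\qquad\dim_{\mathbb R}V_m=2K(d+2m).$$
For $(\dot u,\dot v)\in V_m$ write $\dot\Delta=i(\dot vu^*+v\dot u^*-\dot uv^*-u\dot v^*)$. Let $Z_m\subset V_m$ be the real span of two families.

- **(Z1)** The pairs $(a_1u+a_2v+ia_0u,\ a_3u+a_4v+ia_0v)$, where the $a_j$ are real forms of the appropriate degrees. For these, $\dot\Delta=(a_1+a_4)\Delta$.
- **(Z2)** The pairs $(\theta u,\theta v)$, where $\theta=g_0\,\partial/\partial t_0+g_1\,\partial/\partial t_1$ and $g_0,g_1\in R_m$. For these, $\dot\Delta=\theta\Delta$.

In both cases $\dot\Delta$ is annihilated.

**Lemma 9.** $\dim_{\mathbb R}Z_m\ge6m+2$.

*Proof.* The degrees of $a_0,a_1,a_4$ are $m-1$, and those of $a_2,a_3$ are $m-1\pm(\alpha-\beta)$. So (Z1) has dimension at least $5m$.

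The operators $\theta$ form a space of dimension $2m+2$. The multiples of the Euler operator $t_0\,\partial/\partial t_0+t_1\,\partial/\partial t_1$ form a subspace of dimension $m$. Suppose that some other $\theta$ gives a pair in (Z1). Then $\theta$ and the Euler operator both preserve the column space of $\Delta$, and hence so do both partial derivatives. The column space then contains all coefficient vectors of $u$ and $v$, contradicting $\rho\ge3$. Thus (Z2) adds at least $m+2$ dimensions. ∎

Finally, let
$$W_m=\{\operatorname{tr}(B\Delta):B=B^*\text{ has entries in }C_{m-1}\}\subset R_{d+m-1},\qquad w(m)=\dim_{\mathbb R}W_m .$$
Its complexification $W_m^{\mathbb C}$ is spanned by the entries of $\Delta$ multiplied by elements of $C_{m-1}$. For pairs of forms write $[(x,y),(x',y')]=xy'-yx'$. If $e=(c^\top u,c^\top v)$ and $e'=(c'^\top u,c'^\top v)$, then
$$c^\top\Delta\,\overline{c'}=-i\,[e,\overline{e'}].\tag{4}$$

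**Lemma 10.** $w(m)\ge\phi(m)-m$.

*Proof.* The vectors $c'\in\mathbb C^K$ for which $c'^\top u$ and $c'^\top v$ have a common zero form a union, over $\mathbb P^1$, of subspaces of codimension two. So a general $e'\in\Phi_1$ has coprime components. By (4), the map $e\mapsto[e,\overline{e'}]$ sends $\Phi_m$ into $W_m^{\mathbb C}$. Its kernel lies in $C_{m-1}\overline{e'}$, which has dimension $m$. ∎

**Lemma 11.** *For a generic Hermitian tuple, $\delta\mapsto(\operatorname{tr}(A_p\,\delta\Delta))_p$ maps $\mathcal D_m$ onto $W_m^P$. Moreover,*
$$P\,w(m)\le2K(d+2m)-6m-2.\tag{5}$$

*Proof.* Applying $\delta$ to $\operatorname{tr}(A_p\Delta)=0$ gives $\operatorname{tr}(A_p\,\delta\Delta)=-\operatorname{tr}((\delta A_p)\Delta)$. By Lemma 5, the $\delta A_p$ are arbitrary Hermitian matrices with entries in $C_{m-1}$. This proves the first claim.

Since $(\delta u,\delta v)\in V_m$, the image of the linear map $(\dot u,\dot v)\mapsto(\operatorname{tr}(A_p\dot\Delta))_p$ on $V_m$ contains $W_m^P$. Its kernel contains $Z_m$, so Lemma 9 gives (5). ∎

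### 3.3. The main uniqueness result

*Proof of Theorem 1(1).* By Lemma 7(3), it suffices to show that a null curve with $\rho\ge3$ forces $P<3K-3$. We take $m=d$ and prove
$$2dP\le6Kd-6d-2.\tag{6}$$
For a Hermitian tuple this follows from (5), because $w(d)\ge2d$ by Lemma 10.

For polarizers, put $u_p=b_p^*u$ and $v_p=b_p^*v$, so that $\operatorname{Im}(u_p\overline{v_p})=0$. The space $E=C_{\alpha+d-1}\times C_{\beta+d-1}$ has real dimension $6d$. We define a real subspace $T_p\subset E$ for each $p$.

If $u_p=v_p=0$, let $T_p=0$. Otherwise the ratio $u_p:v_p$ is real, and
$$(u_p,v_p)=G\cdot(\sigma,\tau),\qquad G\in C_\gamma,\quad\sigma\in R_{\alpha-\gamma},\quad\tau\in R_{\beta-\gamma},$$
where $G$ is a suitably normalized greatest common divisor and $\gamma\le\alpha\le d$. Let
$$T_p=\big\{\dot G\,(\sigma,\tau)+G\,(\dot\sigma,\dot\tau):\ \dot G\in C_{\gamma+d-1},\ \dot\sigma\in R_{\alpha-\gamma+d-1},\ \dot\tau\in R_{\beta-\gamma+d-1}\big\}.$$
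The parameters have total real dimension
$$2(\gamma+d)+(\alpha-\gamma+d)+(\beta-\gamma+d)=5d.$$
The triples $(aG,-a\sigma,-a\tau)$ with $a\in R_{d-1}$ map to zero. Hence $\dim T_p\le4d$, and in all cases $\dim E/T_p\ge2d$.

By the Leibniz rule, $(\delta u_p,\delta v_p)\in T_p$ for every $\delta\in\mathcal D_d$. Consider the real linear map
$$L:V_d\to\bigoplus_pE/T_p,\qquad L(\dot u,\dot v)=\big((b_p^*\dot u,\,b_p^*\dot v)\bmod T_p\big)_p .$$
It satisfies
$$L(\delta u,\delta v)=-\big(((\delta b_p)^*u,\,(\delta b_p)^*v)\bmod T_p\big)_p .$$
By Lemma 5, the vectors $\delta b_p\in C_{d-1}^K$ are arbitrary. By (3), $L$ is therefore onto.

Taking $\delta=\theta$ shows that $L$ vanishes on (Z2). It also vanishes on (Z1): take $\dot G=ia_0G$, $\dot\sigma=a_1\sigma+a_2\tau$ and $\dot\tau=a_3\sigma+a_4\tau$. Since $\dim V_d=6Kd$, Lemma 9 gives (6). ∎

## 4. Signals of higher rank

Throughout this section the tuple is a generic Hermitian tuple, and $\Delta$ is a null curve with $\rho\ge3$.

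### 4.1. Descent on the degree of the derivations

Inequality (5) is weak when $d$ is much larger than $m$. We replace it by an inequality that does not involve $d$. For $m\ge0$ define
$$F_m=\{x\in\mathbb C(t_0,t_1)^K:\ c_j^\top x=0\text{ whenever }n_j\le m\},\qquad f_m=\dim F_m=2+\#\{j:n_j>m\}.$$
The space $F_m$ contains $u$ and $v$. We have $f_d=2$ and $f_0=\rho$. By (2),
$$\phi(m)\ge m f_{m-1}\qquad(m\ge1).\tag{7}$$

**Lemma 12.** *For every $m\ge1$,*
$$(P-4f_m+5)\,w(m)\le2K\phi(m)-2mf_m^2.\tag{8}$$

*Proof.* Write $f=f_m$ and $D=\sum_{n_j\le m}n_j$. By (2), $\phi(m)=D+fm$. Let $y_1,\dots,y_f$ be a minimal basis of $F_m$. Its degrees have sum $D$.

Let $\mathcal D'\subset\mathcal D_m$ be defined by the conditions $c_j^\top\delta y_k=0$, for all $k$ and all $j$ with $n_j\le m$. The form $c_j^\top\delta y_k$ has $n_j+\deg y_k+m$ complex coefficients. So the real codimension of $\mathcal D'$ is at most
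$$2\big(fD+(K-f)D+f(K-f)m\big)=2K\phi(m)-2mf^2 .$$
For $\delta\in\mathcal D'$ we have $\delta y_k\in F_m$ for all $k$, and hence $\delta u,\delta v\in F_m$.

Now work over the field $\mathbb K=\mathbb R(t_0,t_1)$. The map
$$F_m\times F_m\to\mathbb K^P,\qquad(\dot u,\dot v)\mapsto(\operatorname{tr}(A_p\dot\Delta))_p,$$
is $\mathbb K$-linear, and its domain has dimension $4f$. Its kernel contains the five-dimensional space of pairs (Z1) with $a_j\in\mathbb K$. So its image has dimension at most $4f-5$, and the projection onto some set of at most $4f-5$ coordinates is injective on the image.

It follows that the image of $\mathcal D'$ in $W_m^P$ has real dimension at most $(4f-5)w(m)$. The image of $\mathcal D_m$ is all of $W_m^P$ by Lemma 11. Comparing dimensions gives (8). ∎

**Proposition 13.** *If $P\ge2K+4\sqrt K$, then $\rho<\sqrt K+1$ and $w(1)=\rho-1$.*

*Proof.* Put $\kappa=\sqrt K$ and $s=P-2K\ge4\kappa$. We prove $f_m<\kappa+1$ by descending induction, starting from $f_d=2$.

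Suppose that $m\ge1$ and $f=f_m<\kappa+1$. Then $s-4f+5>0$. Lemma 10 and (8) give
$$(s-4f+5)\,(\phi(m)-m)\le2m(K-f^2).$$
The left side is positive, so $f<\kappa$. Using (7),
$$f_{m-1}-1\le\frac{\phi(m)-m}{m}\le\frac{2(\kappa-f)(\kappa+f)}{4(\kappa-f)+5}<\frac{\kappa+f}{2}<\kappa .$$
This completes the induction, and $\rho=f_0<\kappa+1$.

Finally, $P-4f_1+5>2K$, so (8) with $m=1$ gives $w(1)<\phi(1)=\rho$. Lemma 10 gives $w(1)\ge\rho-1$. ∎

### 4.2. The case of equality in Lemma 10

Let $\mathcal W$ be the real span of the coefficient matrices of $\Delta$. It has dimension $w(1)$, and all its elements are annihilated.

**Proposition 14.** *Suppose that $P\ge2K-1$ and $w(1)=\rho-1$. Then there is a null curve of degree $\rho-2$ whose coefficient matrices form a basis of $\mathcal W$.*

*Proof.* Let $\Delta_0,\dots,\Delta_{\rho-2}$ be a basis of $\mathcal W$, and set
$$\widehat\Delta=\sum_jt_0^{\rho-2-j}t_1^j\Delta_j.$$
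This matrix is annihilated and vanishes at no point. By Lemma 7(2), it suffices to choose the basis so that $\widehat\Delta$ has rank at most two and is indefinite at some real point.

If $\rho=3$, then $\Delta$ maps onto the projective line of the pencil $\mathcal W\otimes\mathbb C$, and any basis works. Assume from now on that $\rho\ge4$. Write $\Phi=\Phi_1$ and $W=W_1^{\mathbb C}$.

For general $e'\in\Phi$, the map $[\,\cdot\,,\overline{e'}]:\Phi\to W$ has a nonzero kernel, because $\dim W<\dim\Phi$. As in Lemma 10, this kernel lies in $\mathbb C\,\overline{e'}$. Hence $\overline\Phi=\Phi$, and by (4) the brackets $[\Phi,\Phi]$ span $W$.

Choose $e_1,e_2\in\Phi$ with $[e_1,e_2]\ne0$. For $e\in\langle e_1,e_2\rangle$, the bracket with $e$ induces a map
$$\Phi/\langle e_1,e_2\rangle\to W/\langle[e_1,e_2]\rangle$$
between spaces of dimension $\rho-2$. Its determinant is a binary form in $e$, so it vanishes at some $e\ne0$. Since $[e,\langle e_1,e_2\rangle]=\langle[e_1,e_2]\rangle$, the space
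$$B=\{e'\in\Phi:[e,e']=0\}$$
then has dimension $k\ge2$. Write $B=\mathcal Be$ with $\mathcal B\subset\mathbb C(t)$. The space $\Psi=[e,\Phi]$ has dimension $l=\rho-k\ge1$, and $\mathcal B\Psi\subset W$.

*Case $l=1$.* The hyperplanes $B$ and $\overline B$ of $\Phi$ intersect nontrivially. All their elements are therefore proportional over $\mathbb C(t)$, and $[B,\overline B]=0$. By (4), in suitable coordinates all matrices in $\mathcal W\otimes\mathbb C$ have a zero principal block of size $K-1$. They have rank at most two, and the Hermitian ones of rank two are indefinite. By Lemma 4, any basis works.

*Case $l\ge2$.* Here $\dim W=k+l-1$. Lemma 16 in the Appendix gives
$$W=g\,\langle1,\xi,\dots,\xi^{\rho-2}\rangle$$
for a nonconstant rational function $\xi$. Thus the image of $\Delta$ in $\mathbb P(\mathcal W\otimes\mathbb C)$ is a rational normal curve of degree $\rho-2$. This curve is defined over $\mathbb R$ and has real points, so it has a real parametrization of degree $\rho-2$. Take that parametrization as $\widehat\Delta$. ∎

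*Proof of Theorem 2(1).* An undetermined signal of rank at least $r$ gives a null curve with $\rho\ge r$, by Lemma 7(3). By Propositions 13 and 14, there is a null curve of the same span with $d=\rho-2$ and $w(1)=\rho-1$. For this curve, (5) with $m=1$ reads
$$P(\rho-1)\le2K\rho-8.$$
Hence $r(P-2K)\le\rho(P-2K)\le P-8$, contrary to the hypothesis. ∎

## 5. Constructing the ambiguities

By Lemma 7(1), it suffices to construct null curves of the required span.

### 5.1. Polarizers

*Proof of Theorem 1(2).* We find independent vectors $v,w_0,\dots,w_{r-2}\in\mathbb C^K$ such that
$$\operatorname{Im}\big(b_p^*w_j\cdot\overline{b_p^*v}\big)=0\quad\text{for all }p,j.$$
Then $u=\sum_jt_0^{r-2-j}t_1^jw_j$ and $v$ define a null curve of span $r$.

If the $b_p$ do not span $\mathbb C^K$, take $v$ orthogonal to all of them. Otherwise select a basis among them, and take $v\ne0$ orthogonal to $\min(K-1,P-K)$ of the other polarizers. Let $J$ index the polarizers not used in this choice of $v$. Then $J$ includes the basis, and
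$$|J|=\max(K,P-K+1)\le2K-r.$$
For $p\in J$, put $\omega_p=b_p^*v$ if this number is nonzero, and $\omega_p=1$ otherwise. The real subspace
$$S=\{w\in\mathbb C^K:\operatorname{Im}(\overline{\omega_p}\,b_p^*w)=0\text{ for all }p\in J\}$$
contains $v$ and has dimension at least $r$. Since $J$ includes a basis, $S\cap iS=0$. So vectors of $S$ that are independent over $\mathbb R$ are independent over $\mathbb C$. Complete $v$ to $r$ such vectors. ∎

*Proof of Theorem 1(3).* By adding polarizers, we may assume that $P=3K-4$. Change coordinates so that the first $K-2$ polarizers read $x_3,\dots,x_K$. The change can be defined over the field generated by $i$ and the real parameters of these polarizers, so the other $2K-2$ polarizers remain generic.

Take $v=(1,t,0,\dots,0)^\top$, which is orthogonal to the first $K-2$ polarizers. We seek $u\in\mathbb C(t)^K$ with $\operatorname{Re}u_1=1$ and $\operatorname{Re}u_2=0$. The remaining conditions
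$$\operatorname{Im}\big(b_p^*u\cdot\overline{b_p^*v}\big)=0$$
form a square linear system of size $2K-2$ over $\mathbb R(t)$.

We claim that this system is nonsingular, and that $u_3,\dots,u_K$ are linearly independent over $\mathbb C$. By Cramer's rule, this claim is the nonvanishing of a polynomial with rational coefficients in the real parameters. It is therefore enough to check one example. Let the $2K-2$ polarizers read
$$x_1,\qquad x_2,\qquad x_1+x_k,\qquad x_1+x_k+i(x_2-kx_1)\qquad(3\le k\le K).$$
The conditions force $u$ to be real, and then give $(1+u_k)(t-k)+k=0$. The unique solution has $u_k=t/(k-t)$ for $k\ge3$, and these functions are independent.

For the generic tuple, it follows that no nonzero constant covector kills both $u$ and $v$. Clear denominators by a real polynomial and homogenize. Since $P\ge2K-1$, Lemma 7(2) applied to $i(vu^*-uv^*)$ gives a null curve of span $K$. ∎

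### 5.2. Hermitian tuples

*Proof of Theorem 2(2).* Put $s=P-2K$. The hypothesis is $s(r-1)\le2K-8$. Since $r\ge3$ and $s\ge4\sqrt K$, we obtain $4\sqrt K\le s\le K-4$ and $r<\sqrt K$. Consequently
$$P\ge r^2,\qquad P+1\le4(K-r),\qquad P(r-1)\le2Kr-8.\tag{9}$$

Let $d=r-2$, $\alpha=\lceil d/2\rceil$ and $\beta=\lfloor d/2\rfloor$. Put $\mathbf p=(1,t,\dots,t^\alpha)^\top$ and $\mathbf q=(1,t,\dots,t^\beta)^\top$. In blocks of sizes $\alpha+1$, $\beta+1$ and $K-r$, set
$$u=(\mathbf p,0,0),\qquad v=(0,\mathbf q,0).$$
We construct a tuple annihilating $\Delta=i(vu^*-uv^*)$ for which the map
$$L:V_1\to R_d^P,\qquad L(\dot u,\dot v)=(\operatorname{tr}(A_p\dot\Delta))_p,$$
is onto. By the implicit function theorem, every nearby tuple then has a solution near $(u,v)$. The $r$ coefficient vectors of that solution remain independent, so it is a null curve of span $r$ and degree $r-2$, as required.

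*Step 1: variations in the first $r$ coordinates.* Since $P\ge r^2$, we can choose the leading $r\times r$ blocks of the $A_p$ to span all Hermitian matrices that are trace-orthogonal to the coefficients of $\Delta$. These variations form a space of dimension $2r^2$. We show that the kernel of $L$ on this space has dimension at most $8$.

Write $\dot u=(x,x',0)$ and $\dot v=(y',\bar y,0)$. The pair lies in the kernel exactly when the coefficients of $\dot\Delta$ lie in the real span of those of $\Delta$. Equivalently,
$$y'\mathbf p^\top=\mathbf p\,y'^*,\qquad x'\mathbf q^\top=\mathbf q\,x'^*,\qquad x\mathbf q^\top+\mathbf p\,y^\top\text{ is real and Hankel}.$$
The first two equations give $y'\in R_{\beta-\alpha}\mathbf p$ and $x'\in R_{\alpha-\beta}\mathbf q$. This accounts for two dimensions in total.

If $\beta=0$, then $\alpha=1$, and the third condition only fixes $\operatorname{Im}x$ in terms of $y$. This leaves six dimensions.

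If $\beta\ge1$, index the entries from $0$. The Hankel condition gives
$$x_{j+1}-tx_j=t^jg,\qquad y_{k+1}-ty_k=t^kg$$
for a single polynomial $g$. It is real, because $x_0+y_0$ and $x_1+ty_0$ are real. Taking $j=\alpha-1$ shows that $\deg g\le2$. When $g=0$, we have $x=x_0\mathbf p$ and $y=y_0\mathbf q$, where $x_0,y_0$ are constants with real sum. This leaves at most $3+3$ dimensions.

Hence the image $T$ of these variations has dimension at least $2r^2-8$.

*Step 2: variations in the other coordinates.* A variation in a coordinate $k>r$ contributes
$$2\operatorname{Im}\big(\overline{(A_pv)_k}\,\dot u_k+\overline{\dot v_k}\,(A_pu)_k\big)$$
to measurement $p$. The forms $(A_pu)_k\in C_\alpha$ and $(A_pv)_k\in C_\beta$ can be chosen freely through the off-diagonal blocks of the $A_p$. With $n=2(K-r)$, the image of $L$ is therefore
$$T+\sum_{\nu=1}^n(R_\alpha g_\nu+R_\beta h_\nu),$$
where $g_\nu\in R_\beta^P$ and $h_\nu\in R_\alpha^P$ are at our disposal. Surjectivity is a Zariski open condition, so it suffices to achieve it with complex $g_\nu,h_\nu$.

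Let $\Lambda$ be the space of complex linear functionals on $C_d^P$ that vanish on $T$. By (9),
$$\dim\Lambda\le P(r-1)-2r^2+8\le nr.$$
For $0\ne\lambda\in\Lambda$, let $I_j=\{a\in C_j:\lambda(aC_{d-j}^P)=0\}$. Requiring $\lambda$ to vanish on all $C_\alpha g_\nu$ and $C_\beta h_\nu$ imposes
$$n\,(\alpha+1-\dim I_\alpha)+n\,(\beta+1-\dim I_\beta)$$
independent linear conditions on the $g_\nu$ and $h_\nu$.

If $I_\alpha=0$, then $I_\beta=0$. There are $nr$ conditions, which exceeds $\dim\mathbb P(\Lambda)$.

Otherwise, let $a\ne0$ be an element of least degree $j$ in the spaces $I_1,\dots,I_\alpha$. Let $a'\ne0$ be any other element of these spaces. Since $2\alpha\le d+1$, Sylvester's resultant theorem shows that $a$ and $a'$ generate, in degree $d$, all multiples of their greatest common divisor. By minimality, $a$ divides $a'$. Thus $I_\alpha=aC_{\alpha-j}$ and $I_\beta=aC_{\beta-j}$, and there are $2nj$ conditions, because $j\le\beta+1$. Up to scaling, such functionals depend on at most $j+Pj-1$ parameters: $j$ for $a$, and $Pj-1$ for a functional on $(C_d/aC_{d-j})^P$. By (9), this number is less than $2nj$.

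In each case the conditions outnumber the parameters. For general $g_\nu,h_\nu$, no nonzero functional vanishes on the image of $L$, so $L$ is onto. ∎

*Proof of Corollary 3.* The upper bound is Theorem 2(1) with $r=K$.

For the lower bound, let $P\le2K-2$ and $v=(1,t,\dots,t^{K-1})^\top$. The equations $\operatorname{Im}(v^*A_pu)=0$ have a solution space of dimension at least two over $\mathbb R(t)$. Choose a polynomial solution $u\notin\mathbb R(t)v$, so that $vu^*\ne uv^*$. For $n>\deg u$, the signals $u\pm it^nv$ have rank $K$, the same data (1), and different auto-correlation matrices. ∎

**Remark 15.** Two questions remain open. For $3<r\le K$, Theorem 1 places the minimal number of polarizers between $3K-r$ and $3K-3$, but does not exclude an improvement by a nongeneric tuple. We also do not know whether the hypothesis $P\ge2K+4\sqrt K$ in Theorem 2(1) can be replaced by $P>2K$. If it can, then $2K+2$ generic Hermitian measurements determine every signal with linearly independent channels.

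## Appendix A. Spaces of rational functions with a small product

The following is a case of the linear analogue of Vosper's theorem; see Bachoc, Serra and Zémor [1]. We include a proof for completeness. The product $\mathcal B\Psi$ denotes the linear span of all products.

**Lemma 16.** *Let $\mathcal B,\Psi\subset\mathbb C(t)$ be complex subspaces of dimensions $k,l\ge2$ with $\dim\mathcal B\Psi\le k+l-1$. Then*
$$\mathcal B\Psi=g\,\langle1,\xi,\dots,\xi^{k+l-2}\rangle$$
*for some nonzero $g$ and nonconstant $\xi$ in $\mathbb C(t)$.*

*Proof.* Replacing $\mathcal B$ by its hyperplane of functions vanishing at a general point lowers $\dim\mathcal B\Psi$ by at least one. After $k-2$ such steps we obtain a nonconstant $\xi$ with $\dim(\Psi+\xi\Psi)\le l+1$.

No nonzero finite-dimensional subspace is stable under multiplication by $\xi$. Hence $\Psi'=\Psi\cap\xi^{-1}\Psi$ has dimension $l-1$, and $\Psi'+\xi\Psi'=\Psi$. By induction on $l$, we get $\Psi=g_1\langle1,\xi,\dots,\xi^{l-1}\rangle$.

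The spaces $\mathcal B\langle1,\xi,\dots,\xi^j\rangle$ increase strictly with $j$, and the one with $j=l-1$ has dimension at most $k+l-1$. So $\dim(\mathcal B+\xi\mathcal B)=k+1$. The same induction gives $\mathcal B=g_2\langle1,\xi,\dots,\xi^{k-1}\rangle$, and we take $g=g_1g_2$. ∎

## References

1. C. Bachoc, O. Serra, G. Zémor, An analogue of Vosper's theorem for extension fields, *Math. Proc. Cambridge Philos. Soc.* 163 (2017).
2. F. Bastianelli, G. Pacienza, Subvarieties of complete intersections of large degree, arXiv:2602.13083.
3. H. Clemens, Curves on generic hypersurfaces, *Ann. Sci. École Norm. Sup.* 19 (1986).
4. A. Conca, D. Edidin, M. Hering, C. Vinzant, An algebraic characterization of injectivity in phase retrieval, *Appl. Comput. Harmon. Anal.* 38 (2015).
5. I. Coskun, E. Riedl, Clustered families and applications to Lang-type conjectures, arXiv:2010.11301.
6. L. Ein, Subvarieties of generic complete intersections, *Invent. Math.* 94 (1988).
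7. J. Finkelstein, On PSI-complete and PSIR-complete measurements, arXiv:quant-ph/0407078.
8. J. Flamant, K. Usevich, M. Clausel, D. Brie, Polarimetric phase retrieval: uniqueness and algorithms, arXiv:2206.12868.
9. G. D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, *SIAM J. Control* 13 (1975).
10. T. Heinosaari, L. Mazzarella, M. M. Wolf, Quantum tomography under prior information, *Comm. Math. Phys.* 318 (2013).
11. M. Huang, J. Kim, Phase retrieval in $\mathbb C^4$ requires exactly eleven measurements, arXiv:2607.27719.
12. K. Jaganathan, B. Hassibi, Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation, arXiv:1610.02620.
13. S. Lang, *Algebra*, revised 3rd ed., Springer, 2002.
14. L. Mioranci, Algebraic hyperbolicity of very general hypersurfaces in homogeneous varieties, arXiv:2307.10461.
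15. O. Raz, N. Dudovich, B. Nadler, Vectorial phase retrieval of 1-D signals, *IEEE Trans. Signal Process.* 61 (2013).
16. E. Riedl, D. Yang, Rational curves on general type hypersurfaces, arXiv:1605.01759.
17. K. Usevich, J. Flamant, M. Clausel, D. Brie, On factorization of rank-one auto-correlation matrix polynomials, arXiv:2308.15106.
18. C. Vinzant, A small frame and a certificate of its injectivity, arXiv:1502.04656.
19. C. Voisin, On a conjecture of Clemens on rational curves on hypersurfaces, *J. Differential Geom.* 44 (1996); correction, 49 (1998).
20. Y. Wang, Z. Xu, Generalized phase retrieval: measurement number, matrix recovery and beyond, arXiv:1605.08034.
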